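# How many covariates can have time-dependent effects? Minimax limits for covariate selection in semiparametric hazard regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the hazard model $\psi(\beta^Tx+f(t)^Tz)$ when $x$ has fixed dimension $q\ge2$ and $z$ has dimension $p=\lfloor n^\delta\rfloor$, $0<\delta<1$, without sparsity. The link is known, smooth and has positive derivative, and $f$ is Hölder of order $\alpha\in(1/2,1]$ in Euclidean norm. The linear predictor is bounded, the unknown covariate law is nondegenerate and sub-Gaussian with bounded coordinates, and the censoring is regular. We find the exponent $\delta^*$ below which $\beta$ can be estimated at rate $n^{-1/2}$ and its support recovered from any signal of larger order, and above which no procedure can do either uniformly. It equals $1$ for affine links, $8\alpha/(8\alpha+1)$ for exponential links, and $1-1/(4\alpha)$ for all other links. For $\delta\le1-1/(12\alpha+2)$ we also find the minimax rate, up to logarithmic factors.

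*Key words and phrases.* Additive risk model, Cox model, minimax lower bound, time-varying coefficients.

## 1 Introduction

A covariate can only be selected reliably if its effect can be distinguished from the effects being adjusted for. In survival analysis those effects often change over time, and each one then adds an unknown function to the model. We ask how many such functions a sample of size $n$ can support.

The model is that of Bunea and McKeague (2005),
$$h(t,x,z)=\psi(\beta^Tx+f(t)^Tz),\qquad x\in\mathbb R^q,\ z\in\mathbb R^p,\tag{1.1}$$
and the targets are $\beta$ and $I_0=\{j:\beta_j\ne0\}$. The identity link gives the model of McKeague and Sasieni (1994), and the exponential link that of Martinussen et al. (2002). Bunea and McKeague select $I_0$ consistently by penalized sieve likelihood and then refit to estimate $\beta$. They regard the model as usable only for small, fixed $p$.

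We show that $p$ can grow as a power $n^\delta$, and we determine the critical power. Suppose that $q\ge2$, that $\psi$ is smooth, that $f$ is Hölder of order $\alpha\in(1/2,1]$, and that the design and censoring conditions of Section 2.1 hold. The links then fall into three classes.

| Class of link | Definition | $\omega_n$ | Critical power $\delta^*$ | Value at $\alpha=1$ |
|---|---|---|---|---|
| Affine | $\psi''=0$ | $0$ | $1$ | $1$ |
| Exponential | $\psi''=c\psi'$, $c\ne0$ | $\sqrt{p/n}$ | $8\alpha/(8\alpha+1)$ | $8/9$ |
| Generic | $\psi''/\psi'$ nonconstant | $1$ | $1-1/(4\alpha)$ | $3/4$ |

For $\delta\le1-1/(12\alpha+2)$, both the minimax estimation error and the smallest signal permitting consistent selection are, up to logarithmic factors,
$$\rho_n=n^{-1/2}+\omega_n\,(p/n^2)^{2\alpha/(4\alpha+1)}.\tag{1.2}$$

The reason for three classes is as follows. An oscillation of $f$ that is too fast to resolve acts like a shift of the linear predictor proportional to $\psi''/\psi'$. For an affine link there is no shift. For a generic link the shift depends on $x$ and can imitate a coefficient. For an exponential link it depends on $z$ alone, so it can imitate a coefficient only through a dependence between $X$ and $Z$ that is itself undetectable. This costs the factor $\sqrt{p/n}$.

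Among extensions of varying-coefficient theory to growing dimension, Lam and Fan (2008) let the parametric part grow, and Honda and Yabe (2017) treat Cox models under sparsity. For parametric $Z$-estimation, Lin et al. (2024) reach dimension nearly $n^{2/3}$ by jackknifing. Koltchinskii and Li (2023) reach any power below one for sufficiently smooth functionals of a parameter estimable with error $\sqrt{p/n}$. Our lower bound shows that, with time-dependent coefficients, this last conclusion survives only for affine links. In the other direction, a remainder of the order of the squared nuisance error, $(p/n)^{2\alpha/(2\alpha+1)}$, would permit only $\delta\le1/2-1/(4\alpha)$. Our upper bound therefore needs corrections of higher order.

Several ingredients come from earlier work. The estimator uses sample-split Taylor corrections (Koltchinskii and Li, 2023), rooted-tree expansions (see Bonhomme et al., 2026), and a frequency truncation related to those of Kerkyacharian and Picard (1996) and Robins et al. (2008). For exponential links it also uses balancing weights, in the spirit of Hirshberg and Wager (2021) and Gu et al. (2026), which we obtain by the game-playing method of Freund and Schapire (1999). The lower bounds use random oscillations, as for quadratic functionals (Bickel and Ritov, 1988), and a hidden direction shared by design and response, as in Cai and Guo (2017).

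Section 2 describes the procedure and states the results. Section 3 gives the two examples behind the lower bound. The analysis of the estimator is in Section 4.

## 2 Covariate selection

### 2.1 Preliminaries

Write $V=(X,Z)$, $\theta(t)=(\beta,f(t))$ and $r(t,V)=\theta(t)^TV$. Given $V$, the survival time $T$ has hazard (1.1) on $[0,1]$ and is independent of the censoring time $C$. The data are $n$ independent copies of $V$ and of the processes
$$N(t)=1\{T\le t,\ T\le C\},\qquad Y(t)=1\{T\wedge C\ge t\},\qquad t\le1.$$

Fix $q\ge2$, $\alpha\in(1/2,1]$ and $\delta\in(0,1)$, and let $p=\lfloor n^\delta\rfloor$. The link belongs to $C^\infty[a,b]$, with $\psi>0$ and $\psi'>0$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the operator norm of a matrix or multilinear map. Let $\mathcal P_n$ consist of all laws satisfying the conditions below, where $B$ is any sufficiently large constant.

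**CONDITIONS**

(C1) Almost surely, $a\le r(t,V)\le b$ for all $t$.

(C2) $|f(t)-f(s)|\le B|t-s|^\alpha$.

(C3) On $[0,1]$, the function $P(C\ge t\mid V)$ is $B$-Lipschitz and at least $1/B$.

(C4) The coordinates of $V$ are bounded by $B$, and $E\exp\{(u^TV)^2/B^2\}\le2$ whenever $|u|=1$.

(C5) The eigenvalues of $EVV^T$ and of $E\operatorname{Var}(X\mid Z)$ are at least $1/B$.

Condition (C5) is a quantitative replacement for the identifiability conditions (A4) and (A5) of Bunea and McKeague, and it allows an intercept in $Z$. No model is imposed on $E(X\mid Z)$. We write $\mathcal P_n(s)$ for the subclass on which $|\beta_j|\ge s$ for all $j\in I_0$.

Constants implicit in $\lesssim$ and $O(\cdot)$ depend only on $\psi,a,b,q,\alpha,\delta,B$. All stochastic bounds are uniform over $\mathcal P_n$.

Let $\nu$ be the power of two in $[n/p,2n/p)$, and put
$$M=\lceil(n\nu)^{1/(4\alpha+1)}\rceil,\qquad\bar\delta=1-\frac1{12\alpha+2}.$$
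Then
$$M^{-2\alpha}\asymp(p/n^2)^{2\alpha/(4\alpha+1)}\asymp\frac{\sqrt{pM}}n,\qquad n^{1/(4\alpha+1)}\le M=o(n),\tag{2.1}$$
and $M\lesssim\nu^3$ when $\delta\le\bar\delta$.

### 2.2 Estimating function and selection criterion

Extend $\psi$ smoothly to $\mathbb R$, with $\psi'$ bounded away from zero and each derivative of positive order bounded. An affine link is kept affine. For an exponential link we keep $\psi''=c\psi'$ on $[a-1,b+1]$. Write $\pi_t[g]=E[Y(t)g(V)]$.

Given a pilot estimate $\tilde f$ and a trial value $\beta'$, put $\tilde r=\beta'^TX+\tilde f(t)^TZ$. Define $d(t)\in\mathbb R^p$ by
$$\pi_t[Z\{\psi(r)-\psi(\tilde r+d^TZ)\}]=0.\tag{2.2}$$
This is the stationarity equation of a strongly convex function, so it has exactly one solution. For a bounded weight $w(t,V)\in\mathbb R^q$, the profile estimating function is
$$U(\beta')=\int_0^1\pi_t[w\{\psi(r)-\psi(\tilde r+d^TZ)\}]\,dt.\tag{2.3}$$
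It vanishes at $\beta'=\beta$. In Section 4 we estimate $U$ and take finitely many Newton steps to obtain $\hat\beta$. To select at signal level $s_n$, we use
$$\hat I=\{j:|\hat\beta_j|>s_n/2\}.\tag{2.4}$$
The procedure requires knowledge of $\alpha$ and $B$. Its purpose is to attain the minimax rate, and for exponential links it is not computationally efficient.

### 2.3 Limits of consistent selection

**Theorem 1** *Assume (C1)–(C5). Suppose that $\delta\le\bar\delta$, or that $\psi$ is affine. There are an estimator $\hat\beta$ and a constant $L_0$ such that*
$$|\hat\beta-\beta|=O_P(\bar\rho_n),\qquad\bar\rho_n=n^{-1/2}+\omega_n(p/n^2)^{2\alpha/(4\alpha+1)}(\log n)^{L_0}.$$
*Consequently, if $s_n/\bar\rho_n\to\infty$, the rule (2.4) satisfies $\sup_{\mathcal P_n(s_n)}P(\hat I\ne I_0)\to0$.*

**Theorem 2** *Under the conditions of Theorem 1, if $0<s_n=o(\rho_n)$, then*
$$\liminf_n\ \inf_{\hat I}\sup_{\mathcal P_n(s_n)}P(\hat I\ne I_0)\ge\frac12,\qquad\liminf_n\ \inf_{\hat\beta}\sup_{\mathcal P_n}P(|\hat\beta-\beta|\ge s_n)\ge\frac12,$$
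*where the infima range over all procedures.*

**Corollary 1** *Assume (C1)–(C5), let $0<\delta<1$, and take $\delta^*$ from the table.*

1. *If $\delta<\delta^*$, then $\beta$ can be estimated with error $O_P(n^{-1/2})$, and uniformly consistent selection over $\mathcal P_n(s_n)$ is possible whenever $\sqrt n\,s_n\to\infty$.*
2. *If $\delta>\delta^*$, both conclusions of Theorem 2 hold with $s_n=n^{-1/2+\eta}$ for some $\eta>0$.*

**Proof of Theorem 2** By Le Cam's testing inequality, it suffices to find two priors on $\mathcal P_n(s_n)$ with two properties. Their mixture laws for the sample must be at total variation distance $o(1)$. Also, some coordinate of $\beta$ must be zero under one prior and have modulus at least $2s_n$ under the other.

Take $C\equiv1$. Coordinates of $V$ not mentioned below are independent symmetric signs with coefficient zero. We enlarge the data by giving each individual a Poisson process on $[0,1]$ with intensity $h(t,V)$. Its first point determines the survival record, so the enlargement can only increase total variation distances.

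Let $h,h',h_0$ be bounded hazards that are bounded away from zero. The conditional likelihood ratios of $h$ and $h'$ with respect to $h_0$ satisfy
$$E_0[LL'\mid V]=\exp\int_0^1\frac{(h-h_0)(h'-h_0)}{h_0}\,dt.\tag{2.5}$$
In particular, changing a hazard uniformly by $o(n^{-1/2})$ changes the law of the sample by $o(1)$ in total variation. For a mixture, the $\chi^2$-divergence from the reference law satisfies
$$1+\chi^2=E\,(E_0LL')^n\le E\exp\{n(E_0LL'-1)\}.\tag{2.6}$$
Here $L,L'$ are the single-observation likelihood ratios of two independent draws from the prior.

If $\delta\le\delta^*$, then $s_n=o(n^{-1/2})$. Take $Z_1=1$ and fix $u_0\in(a,b)$. The hazards $\psi(u_0)$ and $\psi(u_0+2s_nX_1)$ give the result.

If $\delta>\delta^*$, then $\rho_n\asymp\omega_nM^{-2\alpha}$. For any positive $\eta_n\to0$, Section 3 constructs asymptotically indistinguishable priors. Their separation has order $\eta_n^2M^{-2\alpha}$ for a generic link and $\eta_n^3\sqrt{p/n}\,M^{-2\alpha}$ for an exponential link. Taking $\eta_n\to0$ slowly enough completes the proof. ∎

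**Proof of Corollary 1** The second term in (1.2) is polynomially smaller than the first when $\delta<\delta^*$, and polynomially larger when $\delta>\delta^*$. For nonaffine links $\delta^*<\bar\delta$, so the theorems leave only the case $\delta>\bar\delta$. In that case, use the examples in $\lfloor n^{\bar\delta}\rfloor$ coordinates and fill the remaining coordinates with independent signs. ∎

## 3 Examples

Put $p_0=p-2$ and $A=\eta_nM^{-\alpha}$. By (2.1),
$$n^2A^4/(p_0M)\asymp\eta_n^4.\tag{3.1}$$
For $0\le k\le M$, let
$$\phi_k(t)=\cos\{\pi(Mt-k)/2\}\,1\{|Mt-k|\le1\}.$$
At most two of these functions are nonzero at any time, $\sum_k\phi_k^2=1$, and $\int\phi_k^2\le1/M$. For uniformly bounded vectors $v_k$, the increments of $A\sum_k\phi_kv_k$ are
$$O\big(A\min(1,M|t-s|)\big)=O(\eta_n|t-s|^\alpha).\tag{3.2}$$

### 3.1 Generic links: a spurious interaction

Choose $u_0,u_1\in(a,b)$ at which $\psi''/\psi'$ takes different values. Let $D,S$ be uniform on $\{0,1\}$ and let $\xi$ be uniform on $\{-1,1\}^{p_0}$, all independent. Set
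$$X_1=D,\qquad X_2=DS,\qquad Z=(1,S,S\xi).$$
This design satisfies (C4) and (C5).

Let $g=(g_0,\dots,g_M)$ consist of independent standard normal vectors in $\mathbb R^{p_0}$. Define
$$\gamma_g(t)=p_0^{-1/2}\sum_k\phi_k(t)g_k,\qquad h_g=\psi_*\big(u_D+AS\,\gamma_g(t)^T\xi\big),$$
where $\psi_*$ is $\psi$ with its argument truncated to $[a,b]$. Apart from this truncation, which is removed below, $h_g$ has the form (1.1) with $\beta_1=u_1-u_0$ and $\beta_2=0$.

For every $t$ and $\xi$, the variable $\gamma_g(t)^T\xi$ is standard normal. Hence
$$h_0:=E_gh_g=\psi(u_D+S\kappa_D),\qquad\kappa_j=\frac{A^2}2\frac{\psi''(u_j)}{\psi'(u_j)}+O(A^3).$$
Thus $h_0$ belongs exactly to the model, with constant $f$, the same $\beta_1$, and $|\beta_2|=|\kappa_1-\kappa_0|\asymp A^2$.

We use $h_0$ as the reference hazard. By (2.5), the exponent in (2.6) is
$$F(g,g')=nE_V(e^\Gamma-1),\qquad\Gamma=\int\frac{(h_g-h_0)(h_{g'}-h_0)}{h_0}\,dt.$$
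The variable $\Gamma$ is bounded and $E_g\Gamma=0$. Since $\int|\gamma_g|^2\le2|g|^2/(p_0M)$, we have
$$\int(h_g-h_{\tilde g})^2\,dt\lesssim\frac{A^2|g-\tilde g|^2}M,\qquad E_V\int(h_g-h_{\tilde g})^2\,dt\lesssim\frac{A^2|g-\tilde g|^2}{p_0M}.\tag{3.3}$$
Fix $g'$ and put
$$R^2=E_V\int(h_{g'}-h_0)^2\,dt\lesssim A^2\Big(1+\frac{|g'|^2}{p_0M}\Big).$$

An $\ell$-Lipschitz function $G$ of a standard normal vector satisfies $\operatorname{Var}G\le\ell^2$ and $Ee^{G-EG}\le e^{\ell^2/2}$ (Boucheron et al., 2013, Theorems 3.20 and 5.5). The first bound in (3.3) therefore gives
$$E_gF\lesssim nE_VE_g\Gamma^2\lesssim nA^2R^2/M.$$
The second bound shows that $F$ is Lipschitz in $g$ with constant $O(nAR/\sqrt{p_0M})$. Using $p_0\le n$ and (3.1), we obtain
$$\log E_ge^F\lesssim\frac{n^2A^2R^2}{p_0M}\lesssim\eta_n^4\Big(1+\frac{|g'|^2}{p_0M}\Big).$$
Now $|g'|^2$ is chi-squared with $p_0(M+1)$ degrees of freedom, so (2.6) gives $\chi^2\to0$.

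It remains to place the prior inside $\mathcal P_n$. Condition $g$ on $\max_k|g_k|\le2\sqrt{p_0}$, an event of probability $1-o(1)$. Then (3.2) gives (C2). For each such $g$, condition the law of $\xi$ on
$$\max_k|g_k^T\xi|\le\sqrt{p_0}\log n.$$
By Hoeffding's inequality, the excluded event has probability at most $2(M+1)e^{-(\log n)^2/8}=o(1/n)$. The conditioning therefore preserves (C4) and (C5), and changes the law of the sample by $o(1)$. Now $|A\gamma_g^T\xi|\le2A\log n\to0$, so (C1) holds and the truncation in $\psi_*$ is inactive.

### 3.2 Exponential links: a hidden confounder

Fix $u_0\in(a,b)$. With $\lambda=\psi(u_0)$ and $\mu=\psi'(u_0)/c$,
$$\psi(u_0+y)=\lambda+\mu(e^{cy}-1).$$
Let $X_1=x\in\{-1,1\}$, and let $Z$ contain an intercept and $\xi\in\{-1,1\}^{p_0}$. Under the reference law, $(x,\xi)$ is uniform and the hazard is $\lambda$, so $\beta=0$.

For the alternative, draw $u$ uniformly from $\{\pm p_0^{-1/2}\}^{p_0}$, and draw independent symmetric signs $e_0,\dots,e_M$. Put
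$$\sigma=\sum_ke_k\phi_k,\qquad\zeta=u^T\xi,\qquad Q=\zeta^2-1,\qquad\kappa=\eta_n\sqrt{p_0/n},\qquad\vartheta=\kappa A^2.$$
Give $(x,\xi)$ the following density relative to the uniform law:
$$(1+\kappa xQ)\,1\{|\zeta|\le\log n\}\big/P_0(|\zeta|\le\log n).$$
The denominator is $1-O(e^{-(\log n)^2/2})$, and $\kappa\log^2n\to0$. This is therefore a valid design satisfying (C4) and (C5). Define the hazard by
$$h=\lambda+\mu\Big\{(1-\vartheta x)\prod_j\big(1+A\sigma(t)u_j\xi_j\big)-1\Big\}.\tag{3.4}$$

For a sign $e$, we have $\log(1+ye)=\frac12\log(1-y^2)+e\operatorname{artanh}y$. Hence (3.4) has the form (1.1), with
$$|\beta_1|=|c|^{-1}\operatorname{artanh}\vartheta\asymp\eta_n^3\sqrt{p/n}\,M^{-2\alpha}.$$
The same identity gives $|f(t)-f(s)|\lesssim A|\sigma(t)-\sigma(s)|$, so (C2) follows from (3.2).

On the support of the design, expanding the logarithm of the product gives (C1) and
$$h=\lambda+\mu v+O(A^3\log^3n),\qquad v=A\sigma\zeta+\tfrac12A^2\sigma^2Q-\vartheta x.$$
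Since $3\alpha/(4\alpha+1)>1/2$, the remainder is $o(n^{-1/2})$ by (2.1). We may thus replace $h$ by $\lambda+\mu v$.

Use primes for a second draw from the prior, and set
$$W=(1+\kappa xQ)(1+\kappa xQ'),\qquad\Gamma=\int vv'\,dt.$$
On the common support, $0\le W\le4$ and $|\Gamma|\le1$. Expand the exponential in (2.5) to second order. Then remove the support indicators and normalizing constants, which costs $o(1/n)$ by the Cauchy–Schwarz inequality. This gives
$$E_0LL'\le E_0W+\frac{\mu^2}\lambda E_0W\Gamma+O(E_0\Gamma^2)+o(1/n).\tag{3.5}$$

Let $\tau=u^Tu'$, $\bar\tau^2=\tau^2+1/p_0$ and $\sigma_{ij}=\int\sigma^i\sigma'^j\,dt$. Joint moments of $(\zeta,\zeta')$ of odd total degree vanish, and joint cumulants of each order at least four are $O(1/p_0)$. Moments of fixed degree are therefore within $O(1/p_0)$ of those of a standard normal pair with correlation $\tau$. In particular,
$$\begin{aligned}E_0QQ'&=O(\bar\tau^2),&E_0QQ'\zeta\zeta'&=O(\bar\tau),\\E_0Q^2&=2+O(\bar\tau^2),&E_0Q^2Q'^2&=4+O(\bar\tau^2).\end{aligned}$$
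Thus $E_0W=1+O(\kappa^2\bar\tau^2)$. Also $E_0\Gamma^2\lesssim A^4\sigma_{11}^2+A^6$, and $A^6=o(1/n)$. Discarding terms that are odd in $x$ or in $\xi$, we find
$$\begin{aligned}E_0W\Gamma={}&E_0\big[(1+\kappa^2QQ')(A^2\sigma_{11}\zeta\zeta'+\tfrac14A^4\sigma_{22}QQ'+\vartheta^2)\big]\\&-\tfrac12\kappa\vartheta A^2E_0[(Q+Q')(\sigma_{20}Q+\sigma_{02}Q')]\\={}&\vartheta^2\int(\sigma^2-1)(\sigma'^2-1)\,dt+O(A^2|\sigma_{11}|\bar\tau+A^4\bar\tau^2).\end{aligned}$$
The choice $\vartheta=\kappa A^2$ is what makes the leading terms combine into this centered integral.

Consider the variables
$$R_1=\sqrt{p_0}\,\tau,\qquad R_2=\sqrt M\,\sigma_{11},\qquad R_3=\sqrt M\int(\sigma^2-1)(\sigma'^2-1)\,dt.$$
The first is a normalized sum of independent signs. Given $\sigma'$, the second is a sum of independent signs with coefficients $O(M^{-1/2})$. The third equals $(2\sqrt M)^{-1}\sum_{k<M}e_ke_{k+1}e'_ke'_{k+1}$, whose summands are independent signs. All three are therefore sub-Gaussian with absolute constants.

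Substitution in (3.5) gives
$$n(E_0LL'-1)\lesssim\Big\{\frac{n\kappa^2}{p_0}+\frac{nA^4}{p_0}+\frac{nA^2}{\sqrt{p_0M}}+\frac{nA^4}M+\frac{n\vartheta^2}{\sqrt M}+o(1)\Big\}\Big(1+\sum_iR_i^2\Big).$$
By (3.1), the five displayed terms have orders
$$\eta_n^2,\qquad\eta_n^4M/n,\qquad\eta_n^2,\qquad\eta_n^4/\nu,\qquad\eta_n^6\sqrt M/\nu^2.$$
Each tends to zero, the last because $M\lesssim\nu^3$. Hölder's inequality and (2.6) now give $\chi^2\to0$, as required.

## 4 Proofs

It remains to prove Theorem 1. By (C1) and (C3), $E[Y(t)\mid V]$ is Lipschitz in $t$ and bounded away from zero. We repeatedly use the identity $E\int g\,dN=\int\pi_t[gh]\,dt$ and the following consequence of (C4), valid for fixed $k$:
$$E\prod_{j\le k}|v_j^TV|\lesssim\prod_{j\le k}|v_j|.\tag{4.1}$$

Put $\varepsilon=\nu^{-1/8}$ and $K=\lceil4/(1-\delta)\rceil$, so that $\varepsilon^K\le n^{-1/2}$. Split the data into a bounded number of subsamples, each of size proportional to $n$. Each stage uses new subsamples and is analyzed conditionally on the earlier stages.

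### 4.1 Pilot estimates and weights

Partition $[0,1]$ into $M_0\asymp\nu^{1/4}$ equal dyadic intervals, called coarse cells.

**Lemma 1** *There are estimates $\tilde\beta,\tilde f,H$, the last two constant on coarse cells, such that with probability tending to one,*
$$|\tilde\beta-\beta|+\sup_t|\tilde f(t)-f(t)|\le\varepsilon,\qquad\sup_t\|I-H(t)\pi_t[\psi'(r)ZZ^T]\|\lesssim\varepsilon.$$

**Proof** Let $\Psi'=\psi$. On a coarse cell $\mathcal C$ with left endpoint $t_0$, consider
$$v\mapsto M_0E\int_{\mathcal C}\{Y\Psi(v^TV)\,dt-v^TV\,dN\}.$$
Its Hessian has eigenvalues bounded above and away from zero. Its gradient at $\theta(t_0)$ is $O(M_0^{-\alpha})=o(\varepsilon)$. The minimizer $v^*$ is therefore within $o(\varepsilon)$ of $\theta(t)$ throughout the cell. By (C1) and (C5), $v^*$ lies in a known ball of bounded radius. On that ball, the single-observation gradient has second moment $O(pM_0)$.

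For a uniformly strongly convex objective on a bounded convex set, $n$ projected stochastic gradient steps give mean squared error $O(G/n)$, where $G\ge1$ bounds this second moment (Nemirovski et al., 2009, Section 2.1). We thus obtain $\hat v$ with $E|\hat v-v^*|^2\lesssim M_0/\nu$. The sum over all cells is $O(M_0^2/\nu)=o(\varepsilon^2)$. Taking $\tilde\beta$ from the first cell and $\tilde f$ from each cell proves the first assertion.

On each cell, let $H$ be the inverse of a new sample average of $Y(t_0)\psi'(\hat v^TV)ZZ^T$. An empirical second-moment matrix of uniformly sub-Gaussian vectors is within $O(\sqrt{p/n})$ of its mean with probability at least $1-2e^{-p}$ (Vershynin, 2012, Remark 5.40). By (4.1), that mean is within $O(\varepsilon)$ of $\pi_t[\psi'(r)ZZ^T]$. A union bound over the cells completes the proof. ∎

The next lemma is needed only for exponential links.

**Lemma 2** *One can construct a uniformly bounded weight $w_0(t,v)\in\mathbb R^q$ such that, for a constant $c_0>0$ and with probability tending to one, the following hold for all $t$:*
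$$\|\pi_t[w_{0,j}Z^{\otimes k}]\|\lesssim\nu^{-1/2}\log^Kn\quad(j\le q,\ 1\le k\le K),\qquad\inf_{|l|=1}l^T\pi_t[w_0X^T]l\ge c_0.$$

**Proof** Fix $t$. The unknown weight $w^*=X-E[X\mid Z,Y(t)=1]$ takes values in $[-2B,2B]^q$ and is $\pi_t$-orthogonal to every function of $Z$. By (C5), there is a known $c_0>0$ such that, for unit $l$,
$$\pi_t[(l^Tw^*)(l^TX)]=\pi_t[(l^Tw^*)^2]\ge4c_0.$$

Take nets of sufficiently small constant mesh on the unit spheres of $\mathbb R^p$ and $\mathbb R^q$. For an observation $O$, consider payoffs $\ell(w;O)=c_\ell+Y(t)w(V)^Tg_\ell(V)$ of two kinds:

- $c_\ell=0$, and $g_\ell$ is a signed coordinate vector times $[u^TZ]^k$. Here $u$ is in the first net, $1\le k\le K$, and the brackets denote truncation at $\pm\log n$.
- $c_\ell=4c_0$ and $g_\ell=-l\,l^TX$, with $l$ in the second net.

There are $e^{O(p)}$ payoffs. They are bounded by $O(\log^Kn)$ for weights in $[-2B,2B]^q$, and each has mean at most zero at $w^*$.

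Process $n'\asymp n$ observations sequentially, running the exponential weights algorithm on these payoffs. Let $\lambda_i$ be its distribution before observation $i$. Choose $w_i(v)$ to minimize $w^T\sum_\ell\lambda_{i\ell}g_\ell(v)$ over $w\in[-2B,2B]^q$. Pointwise comparison with $w^*$ shows that $\sum_\ell\lambda_{i\ell}\ell(w_i;O_i)$ has conditional mean at most zero.

For $m$ experts with payoffs in $[0,1]$, exponential weights has regret at most $\sqrt{n'\log m/2}$ on every sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Consequently,
$$\max_\ell\sum_i\ell(w_i;O_i)\le\sum_i\sum_\ell\lambda_{i\ell}\ell(w_i;O_i)+O(\sqrt{np}\log^Kn).$$
Apply Azuma's inequality to the sum on the right and to each sum on the left. The payoffs are affine in $w$, so the average $w_0$ of the $w_i$ satisfies
$$\max_\ell E_O\,\ell(w_0;O)\lesssim\sqrt{p/n}\,\log^Kn$$
with probability $1-O(e^{-p})$.

By (C4), removing the truncation has an effect smaller than any power of $1/n$. The net approximation and polarization of symmetric forms give both assertions at time $t$. Repeat the construction on a grid of mesh $1/n$, take a union bound, and keep $w_0$ constant between grid points. Lipschitz continuity of $E[Y(t)\mid V]$ extends the bounds to all $t$. ∎

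Work on the events of these lemmas, and suppose $|\beta'-\beta|\le2\varepsilon$. For affine and generic links, take $w=X$ and $\bar\omega=1$. For exponential links, take
$$w=w_0/\psi'(\tilde r),\qquad\bar\omega=\nu^{-1/2}\log^Kn.$$

**Lemma 3** *There is a matrix $\Omega$, not depending on $\beta'$, with $\|\Omega\|+\|\Omega^{-1}\|\lesssim1$ and*
$$U(\beta')=\Omega(\beta-\beta')+O(\varepsilon|\beta-\beta'|).$$

**Proof** Strong convexity in (2.2) gives $|f-\tilde f-d|\lesssim|\beta-\beta'|$. Linearizing (2.2) and (2.3), with remainders bounded by (4.1), yields
$$U(\beta')=\Big\{\int\pi_t[w\psi'(r)(X-G_t^TZ)^T]\,dt\Big\}(\beta-\beta')+O(|\beta-\beta'|^2),$$
where $G_t=\pi_t[\psi'(r)ZZ^T]^{-1}\pi_t[\psi'(r)ZX^T]$ is bounded.

For $w=X$, the integrand is a Schur complement of $\pi_t[\psi'(r)VV^T]$, so it is uniformly positive definite. For exponential links, $w\psi'(r)=w_0\{1+O(|r-\tilde r|)\}$ and $\|\pi_t[w_0Z^T]\|\lesssim\bar\omega=o(\varepsilon)$. By Lemma 2, we may then take $\Omega=\int\pi_t[w_0X^T]\,dt$. ∎

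### 4.2 Estimation of the profile function

**Lemma 4** *Under the conditions of Theorem 1, new subsamples yield an estimate $\hat U(\beta')$ with $E|\hat U(\beta')-U(\beta')|^2\lesssim\bar\rho_n^2$.*

**Proof** Treat one coordinate of $w$ at a time.

*1. Expansion.* For $1\le k\le K$, define the following functions of $t$:
$$m=\pi_t[Z\{\psi(r)-\psi(\tilde r)\}],\qquad\Sigma_k=\frac{\pi_t[\psi^{(k)}(\tilde r)Z^{\otimes(k+1)}]}{k!},\qquad F_k=\frac{\pi_t[w\psi^{(k)}(\tilde r)Z^{\otimes k}]}{k!}.$$
Regard $\Sigma_k$ as a vector-valued $k$-linear map. Put $S_1=I-H\Sigma_1$ and $S_k=-H\Sigma_k$ for $k\ge2$. Then
$$|m|+|d|+\|S_1\|\lesssim\varepsilon,\qquad\|H\|+\|S_k\|\lesssim1,\qquad\|F_k\|\lesssim\bar\omega.\tag{4.2}$$
For exponential links, the last bound follows from Lemma 2. Indeed, $w\psi^{(k)}(\tilde r)=c^{k-1}w_0$ unless $|\tilde r-r|>1$, and by (C4) this event has probability exponentially small in $\varepsilon^{-2}$.

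Taylor expansion of (2.2) gives
$$d=Hm+\sum_{k\le K}S_k[d,\dots,d]+O(\varepsilon^{K+1}).$$
Set $d_0=0$ and $d_{i+1}=Hm+\sum_kS_k[d_i,\dots,d_i]$. By (4.2) and induction, $|d_i-d|\lesssim\varepsilon^{i+1}$ for $i\le K$. Hence
$$U(\beta')=\int\pi_t[w\{\psi(r)-\psi(\tilde r)\}]\,dt-\sum_{k\le K}\int F_k[d_K,\dots,d_K]\,dt+o(n^{-1/2}).\tag{4.3}$$
A sample average of $\int w\{dN-Y\psi(\tilde r)\,dt\}$ estimates the first term with root mean squared error $O(n^{-1/2})$.

Expanding the recursion writes the second term as a bounded number of integrals $\int\mathcal T_t[m(t),\dots,m(t)]\,dt$. Each multilinear form $\mathcal T_t$ is a tree with some $F_k$ at its root, maps $S_k$ at its other internal vertices, and $H$ applied to each leaf. Fix one tree, with $L$ leaves. By (4.2), $\|\mathcal T_t\|\lesssim\bar\omega$.

*2. Frequency truncation.* For $j\ge0$, let $P_j$ average over dyadic cells of length $2^{-j}/\nu$. Put $P_{-1}=0$ and $\Delta_j=P_j-P_{j-1}$. By (C2), (C3) and (4.1), $m$ is uniformly $\alpha$-Hölder within coarse cells. Thus
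$$m=\sum_{j\ge0}\Delta_jm,\qquad\sup_t|\Delta_0m|\lesssim\varepsilon,\qquad\sup_t|\Delta_jm|\lesssim(2^j\nu)^{-\alpha}\quad(j\ge1).$$
For nonaffine links, let $J=\max(0,\lfloor\log_2(M/\nu)\rfloor)$. For affine links, let $J=0$. Put $\Lambda=2^J$, so that $\Lambda\lesssim\nu^2$. Expand each leaf, and retain those indices $(j_1,\dots,j_L)$ for which
$$\sum_lj_l-\max_lj_l\le J.\tag{4.4}$$

For an affine link, all trees with $L\ge2$ vanish, so nothing is omitted. Otherwise, an omitted index has $k\ge2$ nonzero entries, and their sum exceeds $Jk/(k-1)$. Since $\Lambda\lesssim\nu^2$, we have $\nu^k\Lambda^{k/(k-1)}\gtrsim(\nu\Lambda)^2\gtrsim M^2$ for $2\le k\le L$. The omitted terms therefore total at most a constant times
$$\bar\omega(\log n)^L\max_{2\le k\le L}\big(\nu^k\Lambda^{k/(k-1)}\big)^{-\alpha}\lesssim\bar\omega(\log n)^LM^{-2\alpha}.\tag{4.5}$$

Group the retained indices by the first position $l_0$ attaining the maximum and by the values of all other entries. There are $O((J+1)^L)$ groups. Within a group, $j_{l_0}$ runs over all integers from some $j'$ onward. The group therefore sums to
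$$\int\mathcal T_t[\Pi_1m,\dots,\Pi_Lm]\,dt,\tag{4.6}$$
where $\Pi_{l_0}=I-P_{j'-1}$ and $\Pi_l=\Delta_{j_l}$ for $l\ne l_0$. These are orthogonal projections in $L^2[0,1]$. They satisfy $\sup_t|\Pi_lm|\lesssim\varepsilon$, and $\prod_{l\ne l_0}2^{j_l}\le\Lambda$.

*3. Estimation of a group.* Assign an independent subsample to every vertex and leaf. At the root and the other internal vertices, replace $F_k$ and $\Sigma_k$ by sample averages. At leaf $l$, let $\hat m_l(dt)$ be the sample average of the vector measure $Z\{dN-Y\psi(\tilde r)\,dt\}$. Its mean is $m(t)\,dt$. Since $N$ has at most one jump and bounded intensity, (4.1) gives, for every bounded deterministic $G$,
$$E\Big\{\int G^T(d\hat m_l-m\,dt)\Big\}^2\lesssim\frac1n\int|G|^2\,dt.\tag{4.7}$$
Applying this coordinatewise to normalized indicators of cells shows that
$$E|\Delta_j\hat m_l(t)|^2\lesssim\varepsilon^2+p\,2^j\nu/n\lesssim2^j.\tag{4.8}$$

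Insert $\Delta_{j_l}\hat m_l$ at each leaf $l\ne l_0$. The estimated tree is then a linear form in its remaining argument, with coefficient vector $\hat G(t)$. Estimate (4.6) by
$$\int(\Pi_{l_0}\hat G)^T\,d\hat m_{l_0}.$$

*4. The error of this estimate.* Two bounds follow from (4.1) and (4.2).

- Fill all but one of the slots of an estimated vertex with deterministic vectors $v_i$. The resulting vector has second moment $O(\prod|v_i|^2)$, because its sampling variance is $O((p/n)\prod|v_i|^2)$. At the root the bound improves to $O(\bar\omega^2\prod|v_i|^2)$, since $p/n\lesssim\bar\omega^2$.
- Fill all the slots. The resulting scalar has variance $O(n^{-1}\prod|v_i|^2)$.

Here the output of a vector-valued map counts as a slot. Distinct branches meeting at a vertex use independent data, so both bounds can be applied conditionally. Contracting the tree towards leaf $l_0$ and using (4.8), we get $E|\hat G(t)|^2\lesssim\bar\omega^2\Lambda$.

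Now replace the estimated objects by their means, one at a time. First replace $d\hat m_{l_0}$ by $m\,dt$. By (4.7), the change has second moment $O(\bar\omega^2\Lambda/n)$. Since $\Pi_{l_0}$ is self-adjoint, leaf $l_0$ now carries $\Pi_{l_0}m$.

Next replace each of the other leaves. The change at leaf $l$ has the form
$$\int(\Delta_{j_l}\hat G_l)^T(d\hat m_l-m\,dt),$$
where $\hat G_l$ is independent of $\hat m_l$. Contracting towards leaf $l$ gives $E|\hat G_l(t)|^2\lesssim\bar\omega^2\Lambda$, so the same bound holds.

Finally replace the vertices. All leaves are now deterministic and of size $O(\varepsilon)$. The second bound above, together with Jensen's inequality in $t$, shows that each change has second moment $O(\varepsilon^2/n)$.

Summing over groups and trees, the root mean squared error for the retained terms is at most a constant times
$$(J+1)^{L_0}\big(\bar\omega\sqrt{\Lambda/n}+\varepsilon n^{-1/2}\big),$$
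for a sufficiently large constant $L_0$. If $J=0$, this is $O(n^{-1/2})$. If $J>0$, then $\sqrt{\Lambda/n}\lesssim M^{-2\alpha}$ by (2.1), while $\varepsilon(J+1)^{L_0}\to0$. Combining this with (4.3) and (4.5), and enlarging $L_0$ to absorb the logarithms in $\bar\omega$, proves the lemma. ∎

### 4.3 Proof of Theorem 1

Let $\mathbf e_j$ be the coordinate vectors of $\mathbb R^q$, and define $\hat\Omega$ by
$$\hat\Omega\mathbf e_j=\{\hat U(\tilde\beta)-\hat U(\tilde\beta+\varepsilon\mathbf e_j)\}/\varepsilon.$$
Since $\alpha>1/2$, we have $\bar\rho_n=O(n^{-1/3})=o(\varepsilon^2)$. Lemmas 3 and 4 therefore give $\|\hat\Omega-\Omega\|=O_P(\varepsilon)$.

Starting from $\beta^{(0)}=\tilde\beta$, and using new subsamples at every step, set
$$\beta^{(i+1)}=\beta^{(i)}+\hat\Omega^{-1}\hat U(\beta^{(i)}).$$
The same lemmas give
$$|\beta^{(i+1)}-\beta|\le O_P(\varepsilon)\,|\beta^{(i)}-\beta|+O_P(\bar\rho_n).$$
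In particular, with probability tending to one the iterates stay within $2\varepsilon$ of $\beta$, where the lemmas apply. Since $\varepsilon^K\le n^{-1/2}$, the estimator $\hat\beta=\beta^{(K)}$ has the stated rate. The rule (2.4) is correct on $\mathcal P_n(s_n)$ whenever $|\hat\beta-\beta|<s_n/2$, which proves the second assertion. ∎
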